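# Network-robust granular instruments: unit sizes identify heterogeneous spillovers and the network that carries them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granular instrumental variables assume that all units respond to the same size-weighted aggregate. I let each unit respond to the others through an unobserved network of bilateral exposures, with its own spillover coefficient in $(0,1)$ and its own unknown shock variance. The researcher knows only that exposures are symmetric and add up to observed sizes. Uncorrelated shocks then globally identify every coefficient, every variance and every link, if and only if no two units are exposed solely to each other. The result needs no covariates, sparsity, non-Gaussianity or genericity. It extends to directed networks with known net positions. The model has exactly as many parameters as there are second moments. For $n$ units of comparable size and $T$ periods, the minimax error for the coefficients is of order $\min\{1,\sqrt{n/T}\}$, whether or not the network is known.

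## 1 Introduction

The effect of distress in one country or bank on another depends on how sensitive the recipient is and on how exposed it is to the source. Researchers often observe each unit's total exposure. They much less often observe how that total is divided among counterparties.

Granular instrumental variables (GIV) estimate spillovers from totals alone. In Gabaix and Koijen (2024), outcomes respond to their size-weighted average, and idiosyncratic shocks supply the instruments. Qian (2023) shows that this logic survives unrestricted heterogeneity across recipients. In the model $r_{it}=\phi_i\sum_jS_jr_{jt}+u_{it}$, uncorrelated shocks with unknown variances globally identify all $n$ coefficients when $n\ge3$ and $\sum_iS_i\phi_i<1$.

Both papers fix the network by assumption: every unit divides its exposure in proportion to size. Portugal may be more sensitive than Finland, but it cannot be disproportionately exposed to Spain. Qian (2023) names spillovers that depend on the source of the shock as a first direction for future work. The obstacle is that each covariance must then reveal the strength of a link as well as the sensitivities at its two ends.

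This paper shows that the covariances can do both. Consider
$$
r_{it}=\phi_i\sum_{j}\frac{X_{ij}}{S_i}\,r_{jt}+u_{it},\qquad \sum_jX_{ij}=S_i,\qquad 0<\phi_i<1, \tag{1}
$$
where $X$ is an unknown nonnegative matrix of exposures. In the leading case $X$ is symmetric, as two-way trade and gross cross-holdings are by construction. The GIV network is the single point $X=SS'$. Theorem 1 states that sizes and the covariance matrix of outcomes determine $\phi$, the shock variances and all of $X$. The only exception is a pair of units exposed to no one but each other, and there identification does fail.

The number of identified spillover parameters thus rises from $n$ to $n(n-1)/2$, one for every covariance. The relative strength of the two directions of a link depends on the unknown ratio $\phi_i/\phi_j$, so it is estimated along with everything else.

The difficulty is global uniqueness in a just-identified nonlinear system in which every link can be a feedback loop. I show that the difference between two observationally equivalent structures solves a linear matrix equation. I then rule out nonzero solutions with a maximum principle on *pairs* of units.

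The argument is quantitative. When sizes are comparable, the parameters are a Lipschitz function of the observables, with a constant that does not depend on $n$ (Theorem 2). This bounds the harm from mismeasured sizes or imperfect symmetry. It also gives an estimator with error of order $\sqrt{n/T}$, a rate that cannot be improved even when the network is known (Theorem 3). Two further consequences concern Qian's specification test and latent factors. The paper is theoretical and contains no application or simulation.

**Literature.** The closest paper is Qian (2023), whose moment conditions I use. For coefficients in $(0,1)$ and uncorrelated shocks, its identification lemma is a special case of Theorem 1. That lemma also covers coefficients outside this range, which Theorem 1 does not. Banafti and Lee (2022), Hahn et al. (2026) and Ramachandran (2026) study GIV with unknown factor loadings, and retain a single aggregate channel. Chodorow-Reich et al. (2024) take GIV to observed networks. Graham (2008) and Rose (2017) identify peer effects from variance restrictions, and Aquaro et al. (2021) estimate unit-specific spatial coefficients, all with known groups or weights.

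Among papers on unknown networks, de Paula et al. (2025) obtain global identification from exogenous unit-level covariates. They allow general directed networks and correlated shocks. Niu and Xu (2026) use instruments and a parametric family of weights. Neither kind of external variation is available here.

The nearest result based on covariances is that of Bhattacharjee and Jensen-Butler (2013), who identify a spatial weights matrix under a symmetry constraint. In (1) the matrix multiplying outcomes is not symmetric. It becomes symmetric only after row $i$ is multiplied by $S_i/\phi_i$, so imposing symmetry on it would amount to knowing the heterogeneity in advance. To my knowledge, joint identification of the network and the unit-specific coefficients from sizes is new. It offers an alternative to imputing exposures from their totals by maximum entropy (Upper and Worms, 2004), a method that starts from the same matrix $SS'$ as GIV.

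One step of the proof adapts the familiar fact that a difference of two values of a quadratic map is given by its derivative at the midpoint (see Bass et al., 1982). Lyapunov equations and discrete maximum principles are also standard. The new ingredient is Lemma 3.

**Outline.** Section 2 gives intuition. Section 3 contains the identification and estimation results. Section 4 concerns testing, Section 5 adds explanatory variables, and Section 6 discusses open questions. Proofs are in the appendix.

## 2 Simple illustration

Think of $r_{it}$ as the change in the sovereign spread of country $i$. In this section $X$ is symmetric with zero diagonal.

**Notation.** The vector of ones is $\mathbf 1$ and $\Phi=\operatorname{diag}(\phi)$. For matrices, $\langle A,C\rangle=\operatorname{tr}(A'C)$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The largest absolute row sum is $\|\cdot\|_\infty$.

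### 2.1 Three and four countries

With three countries, sizes already determine the network, since $X_{12}=(S_1+S_2-S_3)/2$ and similarly for the other links. The three covariances remain available for the three coefficients.

With four countries, sizes leave two dimensions of $X$ free. Suppose countries 1 and 2 form a core and countries 3 and 4 a periphery. Raising $X_{12}$ and $X_{34}$ by $2x$ and lowering the other four links by $x$ leaves every size unchanged. There are now six covariances, four coefficients and two network parameters. In general there are $n(n-3)/2$ network parameters, which is exactly the number of over-identifying restrictions in Qian's robust GIV (RGIV) estimator.

### 2.2 Why sizes are informative

The following approximation is for intuition only. Let $\Sigma$ be the covariance matrix of outcomes and $\sigma_i^2$ the shock variances. When spillovers are weak, $\Sigma_{ii}\approx\sigma_i^2$ and
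$$
c_{ij}\equiv\frac{\Sigma_{ij}}{\Sigma_{ii}\Sigma_{jj}}\approx X_{ij}(y_i+y_j),\qquad y_i\equiv\frac{\phi_i}{S_i\sigma_i^2}.
$$
Any guess of the coefficients therefore implies a network. Overstating a country's sensitivity understates its exposures, which then fail to add up to its size. The adding-up conditions
$$
\sum_{j\ne i}\frac{c_{ij}}{y_i+y_j}=S_i
$$
are the first-order conditions for maximizing $\sum_{i<j}c_{ij}\log(y_i+y_j)-\sum_iS_iy_i$. This function is strictly concave when $n\ge3$ and all $c_{ij}>0$. Similar equations arise for maximum-entropy weighted graphs (Hillar and Wibisono, 2013).

When spillovers are not weak, each covariance combines paths of every length and this argument no longer applies. The next section shows that its conclusion holds exactly.

## 3 General model and main results

### 3.1 Assumptions

**Assumption 1** (Unknown network).

(i) **Model:** There are $n\ge3$ units. The matrix $X$ is nonnegative, with zero diagonal and row sums $S_i>0$. With $W_{ij}=X_{ij}/S_i$ and $\phi\in(0,1)^n$,
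$$r_t=\Phi Wr_t+u_t.$$

(ii) **Shock moments:** $\mathbb E[u_t]=0$ and $\mathbb E[u_tu_t']=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, with all $\sigma_i>0$.

(iii) **Information:** The researcher knows the sizes $S$ and the net positions $N=X-X'$.

A *structure* is a triple $\theta=(\phi,\sigma,X)$ satisfying (i) and (ii). Its outcome covariance matrix is
$$
\Sigma(\theta)=[B(\theta)'B(\theta)]^{-1},\qquad B(\theta)=\operatorname{diag}(\sigma)^{-1}(I-\Phi W).
$$
The leading case is $N=0$, which requires no bilateral data. Which links are present is never assumed known. Sizes need not sum to one.

Known own exposures $X_{ii}\in[0,S_i)$ can be accommodated. Moving the own term in (1) to the left side gives a model with zero diagonal. Its size, coefficient and shock for unit $i$ are
$$
S_i-X_{ii},\qquad \frac{\phi_i(1-W_{ii})}{1-\phi_iW_{ii}},\qquad \frac{u_{it}}{1-\phi_iW_{ii}}. \tag{2}
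$$
The new coefficient is an increasing bijection of $(0,1)$ onto itself. The RGIV model is thus covered by taking $X=SS'$, with sizes summing to one.

### 3.2 Identification

Call $\{i,j\}$ a *closed pair* if $W_{ij}=W_{ji}=1$. A connected symmetric network on three or more units has none.

**Theorem 1** (Global identification). *Let $\theta$ be a structure.*

*(i) If $\theta$ has no closed pair, it is the only structure with the same $(\Sigma,S,N)$.*

*(ii) If $\theta$ has a closed pair, a continuum of structures with different $\phi$ share its $\Sigma$ and its $X$.*

*Proof.* See Appendix A.2.

Part (i) holds at every such structure, for any size distribution, and for sparse and dense networks alike. When $W$ is known, one can take $X=W$. The theorem then gives the exact condition for global identification of a heterogeneous spatial autoregression with coefficients in $(0,1)$ and no covariates.

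The rank condition needed for inference also holds. Stack $\phi$, $\sigma$ and the off-diagonal entries of $X$ into a vector of length $n^2+n$, and let
$$h(\theta)=\big(\operatorname{vech}\Sigma,\ S,\ (N_{ij})_{i<j}\big).$$
This vector also has length $n^2+n$. The formula for $h$ is smooth in a neighborhood of any structure, including one with absent links.

**Lemma 1** (Rank). *The Jacobian $G(\theta)$ of $h$ is nonsingular at every structure without a closed pair.*

*Proof.* See Appendix A.3.

The next result shows that the information in Assumption 1(iii) cannot be reduced, and that the sign restriction cannot simply be dropped.

**Proposition 1** (Sharpness).

*(i) Suppose $X_{ij}>0$ for all $i\ne j$. Every triple $(\tilde\Sigma,\tilde S,\tilde N)$ near $(\Sigma,S,N)$, with $\tilde\Sigma$ symmetric and $\tilde N$ antisymmetric, comes from exactly one structure. Changing a single size or a single net position, with everything else held fixed, changes $\Phi W$.*

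*(ii) Theorem 1(i) is false if coefficients may range over $(-1,1)$, even with a known symmetric network.*

*Proof.* See Appendix A.3.

When $N=0$, recovering $\theta$ reduces to solving $n$ equations. Define
$$
P=\operatorname{diag}(S_i/\phi_i)-X,\qquad D=\operatorname{diag}(d),\qquad d_i=S_i\sigma_i/\phi_i, \tag{3}
$$
so that $B=D^{-1}P$. With $N=0$, the matrix $P$ is positive definite and $P\Sigma P=D^2$. Hence $P=D(D\Sigma D)^{-1/2}D$. One searches for a vector $d$ that makes the off-diagonal entries in each row $i$ of this matrix sum to $-S_i$. Absent closed pairs, any solution with $X\ge0$ and $\phi\in(0,1)^n$ is the true structure.

### 3.3 Approximate information

Fix $\varepsilon\in(0,1/4]$. Let $\mathcal C_n(\varepsilon)$ be the set of structures satisfying, for all $i\ne j$,
$$
\frac{\varepsilon}{n}\le S_i\le\frac1{\varepsilon n},\qquad \varepsilon\le\phi_i\le1-\varepsilon,\qquad \varepsilon\le\sigma_i\le\frac1\varepsilon,\qquad \min\{W_{ij},W_{ji}\}\le1-\varepsilon .
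$$
Every structure without a closed pair belongs to this set for some $\varepsilon$. Holding $\varepsilon$ fixed as $n$ grows requires sizes to be comparable. It does not require the network to be sparse, dense or connected.

I measure the distance between two structures by
$$
L(\theta,\tilde\theta)=\frac1n\sum_i|\phi_i-\tilde\phi_i|+\max_{\mathcal I,\mathcal J\subseteq\{1,\dots,n\}}\Big|\sum_{i\in\mathcal I,\,j\in\mathcal J}(X_{ij}-\tilde X_{ij})\Big| .
$$
The second term is the largest error in the exposure of any group of units to any other group.

**Theorem 2** (Dimension-free stability). *There is a constant $C$, depending only on $\varepsilon$, such that for all $n\ge3$ and all $\theta,\tilde\theta\in\mathcal C_n(\varepsilon)$,*
$$
L(\theta,\tilde\theta)\le C\Big\{\big\|\Sigma^{1/2}\tilde\Sigma^{-1}\Sigma^{1/2}-I\big\|+\sum_i|S_i-\tilde S_i|+\sum_{i,j}|N_{ij}-\tilde N_{ij}|\Big\}.
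$$

*Proof.* See Appendix A.4.

For example, suppose a researcher fits $\Sigma$ with a symmetric network in this class when the true network is not symmetric. The error is at most a constant times the ratio of total absolute net positions to total gross exposure.

### 3.4 Estimator

Let $\hat\Sigma=T^{-1}\sum_{t=1}^Tr_tr_t'$. Like RGIV, the estimator makes the implied shocks as close to uncorrelated as it can.

**Definition 1.** The *network-robust estimator* $\hat\theta$ is a measurable minimizer of
$$\big\|B(\tilde\theta)\hat\Sigma B(\tilde\theta)'-I\big\|$$
over the compact set of $\tilde\theta\in\mathcal C_n(\varepsilon)$ that have the known $S$ and $N$.

**Theorem 3** (Minimax rate).

*(i) Let $\theta\in\mathcal C_n(\varepsilon)$. Suppose the vectors $\xi_t=(u_{it}/\sigma_i)_{i\le n}$ are i.i.d. and satisfy $\mathbb E\exp(a'\xi_t)\le\exp(K^2\|a\|^2/2)$ for all $a$. Then, for a constant $C$ depending only on $\varepsilon$ and $K$,*
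$$\mathbb E\,L(\theta,\hat\theta)\le C\min\{1,\sqrt{n/T}\}.$$

*(ii) Suppose the shocks are known to be i.i.d. standard normal and the network is known to be $X_{ij}=1/[n(n-1)]$ for $i\ne j$. Every estimator $\hat\phi$ satisfies*
$$\sup_{\phi\in[1/4,1/2]^n}\mathbb E\Big[\frac1n\sum_i|\hat\phi_i-\phi_i|\Big]\ge\frac1{32}\min\{1,\sqrt{n/T}\}.$$

*Proof.* See Appendix A.5.

By (2), the model in part (ii) is the RGIV model with equal sizes. Estimating $n(n-3)/2$ network parameters therefore changes the worst-case error in $\phi$ by at most a constant factor. Uniformly consistent estimation on $\mathcal C_n(\varepsilon)$ is possible exactly when $T/n\to\infty$.

Absent links lie on the boundary of the parameter space. One unconstrained Newton step avoids the resulting complications for inference. Let $\hat h=(\operatorname{vech}\hat\Sigma,S,(N_{ij})_{i<j})$ and
$$\check\theta=\hat\theta+G(\hat\theta)^{-1}\big[\hat h-h(\hat\theta)\big].$$

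**Theorem 4** (Asymptotic normality). *Fix $n$ and $\theta\in\mathcal C_n(\varepsilon)$. Let the $u_t$ be i.i.d. with finite fourth moments, and let $\Omega=\operatorname{Var}(\operatorname{vech}r_tr_t')$. As $T\to\infty$,*
$$
\sqrt T(\check\theta-\theta)\xrightarrow{d}\mathcal N\big(0,\ G(\theta)^{-1}\operatorname{diag}(\Omega,0)\,G(\theta)^{-1\prime}\big).
$$

*Proof.* See Appendix A.6.

The shocks need not be independent across units, so a shared volatility component is permitted.

## 4 Testing

RGIV comes with a Sargan–Hansen test of the conditions
$$
\mathbb E\big[(r_{it}-\tilde\phi_iS'r_t)(r_{jt}-\tilde\phi_jS'r_t)\big]=0,\qquad i\ne j. \tag{4}
$$
One might worry that incorrect coefficients could compensate for an incorrect network. The test would then pass, and differences across sources would be reported as differences across recipients. This cannot happen with symmetric exposures.

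**Proposition 2.** *Let (1) and Assumption 1(ii) hold with $n\ge3$ and positive sizes summing to one. Let $X$ be symmetric and nonnegative with $X_{ii}=S_i^2$. If (4) holds for some $\tilde\phi\in(0,1)^n$, then $X=SS'$ and $\tilde\phi=\phi$. Consequently, with i.i.d. data and $X\ne SS'$, the RGIV $J$-statistic computed over any compact subset of $(0,1)^n$ diverges in probability.*

*Proof.* See Appendix A.7.

A rejection is harder to interpret. By Proposition 1(i), any sufficiently small correlation among the shocks can be reproduced by changing the network and the other parameters. Qian (2023) rejects a country-level specification for the Euro area and reads this as evidence of correlated shocks. Source-specific exposures are another candidate explanation.

## 5 Extensions to additional explanatory variables

### 5.1 Observed variables

Suppose each equation also contains $\beta_i'x_t$, where $x_t$ is observed and $\mathbb E[x_tu_t']=0$. The residual from the population projection of $r_t$ on $x_t$ is $(I-\Phi W)^{-1}u_t$. Theorem 1 applies to its covariance matrix.

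### 5.2 Unobserved variables

Now let
$$r_t=\Phi Wr_t+\Lambda f_t+u_t,$$
where the $k$ latent factors $f_t$ have identity covariance and are uncorrelated with $u_t$. Qian (2023) shows that a single factor defeats identification from second moments on the GIV network. On networks of bounded degree, heterogeneity and latent factors can coexist, even if the network is unknown.

Call a network *$\nu$-sparse* if each row and each column has at most $\nu$ nonzero entries. Let $\Gamma=(I-\Phi W)'\operatorname{diag}(\sigma)^{-2}\Lambda$.

**Proposition 3.** *Suppose $X$ is $\nu$-sparse with no closed pair, and $\Gamma$ has rank $k$ after any $4k(\nu+1)^2$ of its rows are deleted. Then $(\Sigma,S,N)$ determines $\theta$ and $\Lambda\Lambda'$ among all models with a $\nu$-sparse network and at most $k$ factors. The rank condition holds for almost every $\Lambda$ if $n\ge k+4k(\nu+1)^2$.*

*Proof.* See Appendix A.7.

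The proof separates the precision matrix into sparse and low-rank parts, following the idea of Chandrasekaran et al. (2012), and applies Theorem 1 to the sparse part.

## 6 Discussion

GIV uses sizes to specify the weights through which units affect one another. With positive spillovers and symmetric exposures, it is enough to use them as adding-up constraints. The weights can then be learned jointly with unit-specific coefficients and variances, from the same assumption of uncorrelated shocks.

Three questions remain open. First, the results do not cover coefficients above one or demand systems with negative coefficients. Proposition 1(ii) shows that some restriction on signs is needed. Second, Theorems 1 and 4 allow any sizes, but the minimax rate is established only for comparable sizes. The rate under a power-law size distribution is unknown. Third, Definition 1 is a nonconvex program, and I give no polynomial-time guarantee for solving it.

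## Appendix A. Main proofs

### A.1 Two lemmas

Take two structures $\theta$ and $\tilde\theta$, with $B,P,D$ and $\tilde B,\tilde P,\tilde D$ as in Section 3. Define
$$
E=P-\tilde P,\qquad \Delta=D^2-\tilde D^2=\operatorname{diag}(\Delta_i),\qquad M=(D+\tilde D)^{-1}(B+\tilde B).
$$
Row $i$ of $B+\tilde B$ is $(\sigma_i^{-1}+\tilde\sigma_i^{-1})e_i'-(\phi_i/\sigma_i)W_{i\cdot}-(\tilde\phi_i/\tilde\sigma_i)\tilde W_{i\cdot}$. Hence
$$
M=\operatorname{diag}(m)\big(I-\operatorname{diag}(\bar\phi)\bar W\big),\qquad m_i=\frac{\sigma_i^{-1}+\tilde\sigma_i^{-1}}{d_i+\tilde d_i}. \tag{5}
$$
Here $\bar\phi_i$ is a convex combination of $\phi_i$ and $\tilde\phi_i$. Row $i$ of $\bar W$ is the convex combination of $W_{i\cdot}$ and $\tilde W_{i\cdot}$ with weights proportional to $\phi_i/\sigma_i$ and $\tilde\phi_i/\tilde\sigma_i$. So $\bar W$ is stochastic with zero diagonal, and it has no closed pair if $W$ has none.

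The off-diagonal entries of $M$ are nonpositive, so $e^{-zM}$ is entrywise nonnegative for $z\ge0$. Let $\mu=\min_im_i(1-\bar\phi_i)>0$. Since $M\mathbf 1\ge\mu\mathbf 1$, we have $\frac{d}{dz}e^{-zM}\mathbf 1\le-\mu e^{-zM}\mathbf 1$. Therefore
$$\|e^{-zM}\|_\infty\le e^{-\mu z}. \tag{6}$$

For a symmetric *test matrix* $H$, define
$$
Y=\int_0^\infty e^{-zM}He^{-zM'}\,dz,\qquad F=MY.
$$
Then $Y$ is symmetric and $MY+YM'=H$. Thus $F+F'=H$, and $FM'=MYM'$ is symmetric.

**Lemma 2** (Exact linearization). *For any two structures,*
$$\Sigma^{-1}-\tilde\Sigma^{-1}=M'E+E'M-M'\Delta M. \tag{7}$$
*Consequently, for every test matrix,*
$$
\langle Y,\Sigma^{-1}-\tilde\Sigma^{-1}\rangle=\langle H,E\rangle+\langle F,E-E'\rangle-\sum_i\Delta_i(FM')_{ii}. \tag{8}
$$

*Proof.* Since $E=DB-\tilde D\tilde B$,
$$2E=(D+\tilde D)(B-\tilde B)+(D-\tilde D)(B+\tilde B)=(D+\tilde D)(B-\tilde B)+\Delta M.$$
Premultiplying by $M'$ gives $2M'E=(B+\tilde B)'(B-\tilde B)+M'\Delta M$. The symmetric part of $(B+\tilde B)'(B-\tilde B)$ is $B'B-\tilde B'\tilde B$, which proves (7).

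For (8), take the inner product of (7) with $Y$. We have $\langle Y,M'\Delta M\rangle=\sum_i\Delta_i(FM')_{ii}$ and
$$\langle Y,M'E+E'M\rangle=2\langle F,E\rangle=\langle H,E\rangle+\langle F,E-E'\rangle.\qquad\square$$

For a sign vector $s\in\{-1,1\}^n$, let $H(s)$ have zero diagonal and off-diagonal entries $s_i+s_j$. This test matrix picks out only quantities that the researcher knows:
$$
\langle H(s),E\rangle=-2\sum_is_i(S_i-\tilde S_i)+\sum_{i,j}s_i(N_{ij}-\tilde N_{ij}),\qquad E-E'=\tilde N-N. \tag{9}
$$
The next lemma shows that it also fixes the sign of each $(FM')_{ii}$. Put
$$
q=\min_{a\ne b}\frac{m_a}{m_a+m_b},\qquad \beta=\min_a\min\{\bar\phi_a,1-\bar\phi_a\},\qquad \omega=1-\max_{a\ne b}\bar W_{ab}\bar W_{ba}.
$$
Note that $\omega>0$ exactly when $\bar W$ has no closed pair.

**Lemma 3** (Sign lemma). *For every sign vector $s$, the matrix $F$ associated with $H(s)$ satisfies*
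$$-s_i(FM')_{ii}\ge q^3\beta^4\omega\,m_i,\qquad i=1,\dots,n.$$

*Proof.* **Step 1: an averaging equation on pairs.** Since $F+F'=H(s)$, we have $F_{aa}=0$. For $a\neq b$ we can write $F_{ab}=s_a+\kappa_{ab}$, where $\kappa_{ab}=-\kappa_{ba}$. Let
$$A_{al}=\bar\phi_a\bar W_{al},\qquad \tau_{ab}=1-\sum_{l\ne a,b}A_{al}\ \ge\ 1-\bar\phi_a\ \ge\ \beta.$$
By (5), for $a\ne b$,
$$
(FM')_{ab}=m_b\Big(F_{ab}-\sum_{l\ne a,b}A_{bl}F_{al}\Big)=m_b\Big(\kappa_{ab}-\sum_{l\ne a,b}A_{bl}\kappa_{al}+\tau_{ba}s_a\Big).
$$
Equating this with $(FM')_{ba}$ and using the antisymmetry of $\kappa$ gives
$$
(m_a+m_b)\kappa_{ab}=m_a\Big(\sum_{l\ne a,b}A_{al}\kappa_{lb}+\tau_{ab}s_b\Big)+m_b\Big(\sum_{l\ne a,b}A_{bl}\kappa_{al}-\tau_{ba}s_a\Big). \tag{10}
$$
Thus $\kappa_{ab}$ is a convex combination of other entries of $\kappa$ and of the numbers $\pm1$, and the latter receive positive weight. Let $\kappa^*=\max_{a\neq b}|\kappa_{ab}|$. At a maximizing pair, $\kappa^*\le(1-\tau)\kappa^*+\tau$ for some $\tau>0$. Hence $\kappa^*\le1$.

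**Step 2: the weak inequality.** Fix $i$ and put $g_{ab}=1+s_i\kappa_{ab}\ge0$. Since $s_iF_{il}=g_{il}$ and $F_{ii}=0$,
$$
-s_i(FM')_{ii}=m_i\bar\phi_i\sum_{l\ne i}\bar W_{il}\,g_{il}\ \ge\ 0. \tag{11}
$$

**Step 3: a lower bound.** By (10),
$$
(m_a+m_b)g_{ab}=m_a\Big(\sum_{l\ne a,b}A_{al}g_{lb}+\tau_{ab}(1+s_is_b)\Big)+m_b\Big(\sum_{l\ne a,b}A_{bl}g_{al}+\tau_{ba}(1-s_is_a)\Big).
$$
Every term on the right is nonnegative. With $\mathcal O=\{l:s_l=-s_i\}$ and $\alpha=q\beta\le1$, it follows that
$$
g_{ab}\ge2\alpha\quad\text{if }a\in\mathcal O\text{ or }b\notin\mathcal O, \tag{12}
$$
$$
g_{ab}\ge\alpha\sum_{j\ne a,b}\big(\bar W_{aj}g_{jb}+\bar W_{bj}g_{aj}\big)\quad\text{for all }a\ne b. \tag{13}
$$

Let $p=\sum_{l\notin\mathcal O}\bar W_{il}$ and take $l\in\mathcal O$. For every $j\ne i,l$, inequalities (13) and (12) give
$$g_{ij}\ge\alpha\bar W_{il}g_{lj}\ge2\alpha^2\bar W_{il}.$$
For $j\in\mathcal O\setminus\{l\}$, inequality (12) gives $g_{jl}\ge2\alpha$. Inserting both bounds in (13) for the pair $(i,l)$ yields
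$$
g_{il}\ge2\alpha^3\big[(1-p-\bar W_{il})+(1-\bar W_{li})\bar W_{il}\big]=2\alpha^3\big[1-p-\bar W_{il}\bar W_{li}\big]\ge2\alpha^3(\omega-p).
$$
For $l\notin\mathcal O$ with $l\ne i$, inequality (12) gives $g_{il}\ge2\alpha^3$. Therefore
$$
\sum_{l\ne i}\bar W_{il}g_{il}\ge2\alpha^3\big[p+(1-p)(\omega-p)\big]=2\alpha^3\big[\omega-\omega p+p^2\big]\ge2\alpha^3\Big(\omega-\frac{\omega^2}4\Big)\ge\alpha^3\omega.
$$
Substituting in (11) and using $\bar\phi_i\ge\beta$ completes the proof. $\square$

### A.2 Proof of Theorem 1

(i) Let $\tilde\theta$ have the same $(\Sigma,S,N)$ as $\theta$. Choose $s$ so that $s_i\Delta_i=|\Delta_i|$ for all $i$, and use the test matrix $H(s)$. By (8), (9) and Lemma 3,
$$
0=-\sum_i\Delta_i(FM')_{ii}\ge q^3\beta^4\omega\sum_im_i|\Delta_i|.
$$
Since $W$ has no closed pair, $\omega>0$. Hence $\Delta=0$.

The matrix $E$ is symmetric by (9), so (7) now reads $M'E+EM=0$. Then $e^{-zM'}Ee^{-zM}$ is constant in $z$, and it tends to zero by (6). Hence $E=0$.

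We have shown that $P=\tilde P$ and $D=\tilde D$. The off-diagonal entries of $P$ give $X=\tilde X$, and its diagonal gives $\phi=\tilde\phi$. Then $D=\tilde D$ gives $\sigma=\tilde\sigma$.

(ii) Let $\{1,2\}$ be a closed pair. The first two rows of $B$ are $\sigma_1^{-1}(1,-\phi_1,0,\dots,0)$ and $\sigma_2^{-1}(-\phi_2,1,0,\dots,0)$. Premultiply $B$ by a small rotation of the first two coordinates. This leaves $B'B$ unchanged. The two new rows have the same form, with $\tilde\sigma_1,\tilde\sigma_2>0$ and $\tilde\phi_1,\tilde\phi_2\in(0,1)$, so they define a structure with the same $X$. The original rows are linearly independent, so distinct small angles give distinct values of $\tilde\phi_1$. $\square$

### A.3 Proofs of Lemma 1 and Proposition 1

*Lemma 1.* Let dots denote derivatives along a direction in the kernel of $G(\theta)$. Differentiating $\Sigma^{-1}=P'D^{-2}P$ gives
$$0=M'\dot P+\dot P'M-M'(2D\dot D)M,\qquad M=D^{-2}P.$$
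This $M$ is the matrix in (5) for $\tilde\theta=\theta$. Because $\dot S=0$ and $\dot N=0$, the matrix $\dot P$ is symmetric and $\langle H(s),\dot P\rangle=0$ for every $s$. The argument of A.2 therefore applies with $\dot P$ in place of $E$ and $2D\dot D$ in place of $\Delta$. It gives $\dot P=0$ and $\dot D=0$, so the direction is zero. $\square$

*Proposition 1(i).* The structure is interior to the parameter space, and neither it nor any nearby structure has a closed pair. Existence follows from Lemma 1 and the inverse function theorem. Uniqueness follows from Theorem 1.

Now suppose $\tilde\Phi\tilde W=\Phi W$. Taking row sums gives $\tilde\phi=\phi$, and hence $\tilde W=W$. Then
$$\tilde N_{ij}-N_{ij}=(\tilde S_i-S_i)W_{ij}-(\tilde S_j-S_j)W_{ji}\qquad\text{for all }i\ne j.$$
All off-diagonal weights are positive, so this is impossible when exactly one size or one net position has changed. $\square$

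*Proposition 1(ii).* Take the symmetric network with $X_{13}=X_{23}=1/4$ and $X_{12}=0$, which has no closed pair. Let
$$
\Sigma=\begin{pmatrix}5&1&3\\1&5&3\\3&3&8\end{pmatrix},
$$
which is positive definite. For $\phi=(a,a,b)$, the implied shocks are uncorrelated if and only if
$$1-6a+8a^2=0\qquad\text{and}\qquad 3-8a=b(3-3a).$$
Both $(a,b)=(1/4,4/9)$ and $(a,b)=(1/2,-2/3)$ solve these equations. $\square$

### A.4 Proof of Theorem 2

Here $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. Let $R$ be the expression in braces in the theorem.

**Step 1: uniform bounds.** On $\mathcal C_n(\varepsilon)$ we have $c/n\le d_i\le C/n$. Hence
$$cn\le m_i\le Cn,\qquad \mu\ge cn,\qquad \|M\|_\infty\le Cn,\qquad \|B\|_\infty\le C,\qquad q\ge c,\qquad \beta\ge\varepsilon.$$
Each row of $\bar W$ puts weight at least $\varepsilon^3/2$ on the corresponding row of $W$. So $\min\{\bar W_{ab},\bar W_{ba}\}\le1-\varepsilon^4/2$, and $\omega\ge\varepsilon^4/2$.

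**Step 2: a bound for factored test matrices.** Suppose $H=UV'+VU'$, where every row of $U$ and $V$ has Euclidean norm at most $\sqrt2$. Then $|H_{ij}|\le4$, and (6) gives
$$|Y_{ij}|\le C/n,\qquad |F_{ij}|\le C,\qquad |(FM')_{ii}|\le Cn. \tag{14}$$
By (6) again, every row of $Be^{-zM}U$ and $Be^{-zM}V$ has norm at most $Ce^{-cnz}$. Thus
$$
\|BYB'\|_*\le2\int_0^\infty\|Be^{-zM}U\|_F\,\|Be^{-zM}V\|_F\,dz\le Cn\int_0^\infty e^{-2cnz}dz\le C.
$$
Since $B^{-1}$ equals $\Sigma^{1/2}$ times an orthogonal matrix,
$$
|\langle Y,\Sigma^{-1}-\tilde\Sigma^{-1}\rangle|=\big|\langle BYB',\,I-B^{-1\prime}\tilde\Sigma^{-1}B^{-1}\rangle\big|\le C\big\|\Sigma^{1/2}\tilde\Sigma^{-1}\Sigma^{1/2}-I\big\|.
$$
Also $|\langle F,E-E'\rangle|\le CR$ by (9) and (14). Equation (8) now gives
$$
\Big|\langle H,E\rangle-\sum_i\Delta_i(FM')_{ii}\Big|\le CR. \tag{15}
$$

**Step 3: the variances.** The matrix $H(s)$ has the factored form, with $U=[s,\operatorname{diag}(s)]$ and $V=[\mathbf 1,-I]$. By (9), $|\langle H(s),E\rangle|\le2R$. Choosing $s$ so that $s_i\Delta_i=|\Delta_i|$ and applying Lemma 3 in (15) gives
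$$n\sum_i|\Delta_i|\le CR.$$
Together with (14) and (15), this shows that $|\langle H,E\rangle|\le CR$ for every test matrix of the form in Step 2.

**Step 4: coefficients and network.** Take $U=I$ and $V=\operatorname{diag}(\operatorname{sign}E_{ii})$ to obtain $\sum_i|E_{ii}|\le CR$. Since $E_{ii}=S_i/\phi_i-\tilde S_i/\tilde\phi_i$,
$$
\frac\varepsilon n|\phi_i-\tilde\phi_i|\le S_i\Big|\frac1{\phi_i}-\frac1{\tilde\phi_i}\Big|\le|E_{ii}|+\frac{|S_i-\tilde S_i|}{\varepsilon}.
$$
Summing over $i$ bounds the first term of $L$.

Next let $U=\mathbf 1_{\mathcal I}$ and $V=\mathbf 1_{\mathcal J}$ be indicator vectors. Then $|\mathbf 1_{\mathcal I}'(E+E')\mathbf 1_{\mathcal J}|\le CR$, while $|\mathbf 1_{\mathcal I}'(E-E')\mathbf 1_{\mathcal J}|\le R$ by (9). Finally,
$$\mathbf 1_{\mathcal I}'(X-\tilde X)\mathbf 1_{\mathcal J}=\sum_{i\in\mathcal I\cap\mathcal J}E_{ii}-\mathbf 1_{\mathcal I}'E\mathbf 1_{\mathcal J},$$
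which bounds the second term of $L$. $\square$

### A.5 Proof of Theorem 3

(i) Let $\delta=\|B\hat\Sigma B'-I\|=\|T^{-1}\sum_t\xi_t\xi_t'-I\|$. The objective at $\hat\theta$ is at most $\delta$. If $\delta\le1/2$, both $\Sigma^{-1}$ and $\Sigma(\hat\theta)^{-1}$ lie between $(1-\delta)\hat\Sigma^{-1}$ and $(1+\delta)\hat\Sigma^{-1}$ in the positive semidefinite order. Hence
$$
\big\|\Sigma^{1/2}\Sigma(\hat\theta)^{-1}\Sigma^{1/2}-I\big\|\le\frac{2\delta}{1-\delta}\le4\delta. \tag{16}
$$
The loss never exceeds $1+1/\varepsilon$. Theorem 2 therefore gives, for every sample,
$$L(\theta,\hat\theta)\le C\min\{1,\delta\}. \tag{17}$$
For i.i.d. isotropic vectors satisfying the stated sub-Gaussian bound, $\mathbb E\delta\le C_0K^2(\sqrt{n/T}+n/T)$ with $C_0$ an absolute constant (Vershynin, 2018, Theorem 4.7.1). The claim follows.

(ii) I use Assouad's method (see Tsybakov, 2009, Chapter 2). Let $\eta=\frac18\min\{1,\sqrt{n/T}\}$ and restrict $\phi$ to $\{1/4,1/4+\eta\}^n$. If $\phi$ and $\tilde\phi$ differ only in coordinate $i$, then
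$$\tilde BB^{-1}=I\pm\eta\,e_iw',\qquad w'=e_i'\sum_{j\ge0}(W\Phi)^jW.$$
The entries of $W$ are at most $1/(n-1)$, and $\|W\Phi\|_\infty\le1/2$. So $0\le w_j\le2/(n-1)\le3/n$ and $\|w\|^2\le9/n$. The Kullback–Leibler divergence per observation is
$$
\tfrac12\big(\|\tilde BB^{-1}\|_F^2-n\big)-\log\det(\tilde BB^{-1})=\pm\eta w_i-\log(1\pm\eta w_i)+\tfrac12\eta^2\|w\|^2\le\frac{14\eta^2}{n},
$$
where I used $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

The divergence for the whole sample is at most $14/64$. By Pinsker's inequality, the total variation distance is below $1/2$. The risk $\mathbb E|\hat\phi_i-\phi_i|$, averaged over these two parameter values, is therefore at least $\eta/4$. Averaging over the hypercube and over $i$ gives the result. $\square$

### A.6 Proof of Theorem 4

The central limit theorem gives $\delta=O_p(T^{-1/2})$. Inequalities (16) and (17) do not use sub-Gaussianity. They show that $\hat\phi$, $\hat X$ and $\Sigma(\hat\theta)$ are within $O_p(T^{-1/2})$ of their true values. The same holds for $\hat\sigma$, because
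$$\operatorname{diag}(\hat\sigma)^2=(I-\hat\Phi\hat W)\,\Sigma(\hat\theta)\,(I-\hat\Phi\hat W)'.$$
A Taylor expansion gives $h(\theta)-h(\hat\theta)=G(\hat\theta)(\theta-\hat\theta)+O_p(T^{-1})$. By Lemma 1, $G(\hat\theta)^{-1}\to G(\theta)^{-1}$ in probability. Hence
$$\sqrt T(\check\theta-\theta)=G(\theta)^{-1}\sqrt T\big(\hat h-h(\theta)\big)+o_p(1).$$
The result follows from the central limit theorem for $\operatorname{vech}\hat\Sigma$. $\square$

### A.7 Proofs of Propositions 2 and 3

*Proposition 2.* The matrix $I-\tilde\phi S'$ is invertible because $S'\tilde\phi<1$. Under (4), the matrix $(I-\tilde\phi S')\Sigma(I-\tilde\phi S')'$ is diagonal and positive definite. Write it as $\operatorname{diag}(\tilde\sigma)^2$.

After the transformation (2), $(\tilde\phi,\tilde\sigma,SS')$ and $(\phi,\sigma,X)$ are structures with the same covariance matrix, sizes and net positions. The first has no closed pair because $n\ge3$. By Theorem 1 they coincide.

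If $X\ne SS'$, the population RGIV objective is thus positive on $(0,1)^n$. This objective is the sum of squared correlations between the implied shocks. It is continuous in $(\tilde\phi,\Sigma)$, so its sample minimum over a compact set converges in probability to a positive number. The $J$-statistic is $T$ times that minimum. $\square$

*Proposition 3.* By the Woodbury identity,
$$\Sigma^{-1}=B'B-\Gamma Q\Gamma',\qquad Q=\big(I+\Lambda'\operatorname{diag}(\sigma)^{-2}\Lambda\big)^{-1}.$$
For an observationally equivalent model, let
$$Z=B'B-\tilde B'\tilde B=\Gamma Q\Gamma'-\tilde\Gamma\tilde Q\tilde\Gamma'.$$
Each column of $Z$ has at most $2(\nu+1)^2$ nonzero entries, and $\operatorname{rank}Z\le2k$. The column space of $Z$ is spanned by at most $2k$ of its columns, so it is supported on at most $4k(\nu+1)^2$ coordinates. By the rank condition, it meets the column space of $\Gamma$ only at zero.

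The ranks of two symmetric matrices add when their column spaces meet only at zero. Hence
$$k\ge\operatorname{rank}(\tilde\Gamma\tilde Q\tilde\Gamma')=\operatorname{rank}(\Gamma Q\Gamma'-Z)=k+\operatorname{rank}Z,$$
so $Z=0$. Theorem 1 gives $\tilde\theta=\theta$. Then $\Lambda\Lambda'=(I-\Phi W)\Sigma(I-\Phi W)'-\operatorname{diag}(\sigma)^2$ is determined as well.

Finally, $\Lambda\mapsto\Gamma$ is a linear bijection, and every $k\times k$ minor of $\Gamma$ is nonzero outside a null set. This proves the last claim. $\square$

## References

Aquaro, M., Bailey, N., and Pesaran, M. H. (2021). Estimation and inference for spatial models with heterogeneous coefficients: An application to US house prices. *Journal of Applied Econometrics*, 36.

Banafti, S. and Lee, T.-H. (2022). Inferential theory for granular instrumental variables in high dimensions. arXiv:2201.06605.

Bass, H., Connell, E. H., and Wright, D. (1982). The Jacobian conjecture: Reduction of degree and formal expansion of the inverse. *Bulletin of the American Mathematical Society*, 7.

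Bhattacharjee, A. and Jensen-Butler, C. (2013). Estimation of the spatial weights matrix under structural constraints. *Regional Science and Urban Economics*, 43.

Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics*, 40.

Chodorow-Reich, G., Gabaix, X., Koijen, R. S. J., and Viviano, D. (2024). Propagation of shocks in networks: Identification and applications. Working paper.

de Paula, Á., Rasul, I., and Souza, P. C. L. (2025). Identifying network ties from panel data: Theory and an application to tax competition. *Review of Economic Studies*, 92. arXiv:1910.07452.

Gabaix, X. and Koijen, R. S. J. (2024). Granular instrumental variables. *Journal of Political Economy*, 132.

Graham, B. S. (2008). Identifying social interactions through conditional variance restrictions. *Econometrica*, 76.

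Hahn, J., He, N., Liao, Z., and Zhou, W. (2026). Granular instrumental variables: Estimation and inference. arXiv:2606.14057.

Hillar, C. and Wibisono, A. (2013). Maximum entropy distributions on graphs. arXiv:1301.3321.

Niu, Y. and Xu, Z. (2026). Network-adaptive instrumental variables. arXiv:2611.25222.

Qian, E. (2023). Heterogeneity-robust granular instruments. arXiv:2304.01273.

Ramachandran, G. G. (2026). Inference with granular instruments in large panels. arXiv:2607.02095.

Rose, C. D. (2017). Identification of peer effects through social networks using variance restrictions. *Econometrics Journal*, 20.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Upper, C. and Worms, A. (2004). Estimating bilateral exposures in the German interbank market: Is there a danger of contagion? *European Economic Review*, 48.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
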